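# Wigner–Smith matrix of a weakly disordered wire with non-identical channels: exponential functional, universal tail and Dufresne identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $N$-channel wire with a Gaussian white-noise potential and a reflecting end, in the orthogonal and unitary classes, with all channels open. For identical channels, Grabsch and Texier expressed the weak-disorder limit of the Wigner–Smith matrix as an exponential functional of a matrix Brownian motion, and asked whether this extends to non-identical channels. We prove such a representation for arbitrary channel velocities $v_a$ and an arbitrary covariance of the potential. We then send the length to infinity in the limit model. For every non-degenerate covariance the functional converges in law, and the largest proper delay time satisfies $\mathbb P(\tau_{\max}>\tau)\sim\xi\sum_a v_a^{-1}/\tau$, where $\xi$ is the localisation length. The other delay times have finite means. For an isotropic potential and arbitrary velocities, we prove a Dufresne identity giving the joint law of the scattering and Wigner–Smith matrices, and we express all Lyapunov exponents through Hurwitz determinants.

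## 1. Introduction

The reflection of a wave of energy $\varepsilon$ by a disordered wire is described by a unitary matrix $\mathcal S$. The eigenvalues of the Wigner–Smith matrix $\mathcal Q=-i\mathcal S^\dagger\partial_\varepsilon\mathcal S$ are the proper delay times. For one channel and weak disorder, $\mathcal Q$ is an exponential functional of Brownian motion [2], whose limit law is given by Dufresne's identity [3]. For a semi-infinite wire with $N$ equivalent channels, the inverse delay times form a Laguerre ensemble [4].

Grabsch and Texier [1] connected these facts. For a common wave vector $k$ and an isotropic potential, they found that a unitary conjugate of $\mathcal Q$ has the law of

$$
\frac{\xi}{k}\int_0^{L/\xi}\Lambda^\dagger\Lambda\,ds,\qquad d\Lambda=(-\mu\,ds+\circ\,dB)\Lambda,\qquad \mu=1+\tfrac\beta2(N-1).\tag{1}
$$

Here $L$ is the length, $B$ is an isotropic Hermitian Brownian motion and $\Lambda(0)=1$. The Laguerre law then follows from a matrix Dufresne identity [1, 5]; see also [6]. The derivation uses the equivalence of channels to decouple $\mathcal Q$ from $\mathcal S$. The conclusion of [1] asks for an extension to channel-dependent wave vectors and anisotropic correlations.

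Recent work has removed the weak-disorder assumption for isotropic potentials. Fyodorov and Le Doussal [7] and Fyodorov [8] obtained stationary Riccati distributions and the density of states. Grabsch [9] obtained the Lyapunov spectrum for identical channels in the unitary class, leaving anisotropic channels open. Here we keep weak disorder and remove the equivalence of channels.

### 1.1 The model

Consider $-\partial_x^2+U+V(x)$ on $\mathbb R_+$, with a Dirichlet condition at $0$. The constant diagonal matrix $U$ contains the channel thresholds. We assume

$$
\varepsilon-U=K^2,\qquad K=\mathrm{diag}(k_1,\dots,k_N)>0,
$$

and write $v=2K$ for the velocity matrix.

The potential is $V=\sqrt\sigma\,dB/dx$ on $[0,L]$ and vanishes beyond $L$. The Brownian motion $B$ is real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), with

$$
\langle(\mathrm{tr}\,XB(x))^2\rangle=x\,\mathcal C(X)
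$$

for a non-negative quadratic form $\mathcal C$ on the same space of matrices. We call $\mathcal C$ *non-degenerate* if it is positive definite, and *isotropic* if $\mathcal C(X)=\mathrm{tr}X^2$. The setting of [1] is isotropic $\mathcal C$ together with $K=k\mathbf 1$.

The matrix of scattering states equals $v^{-1/2}(e^{-iK(x-L)}+e^{iK(x-L)}\mathcal S)$ for $x\ge L$. Throughout, $N$, $K$ and $\mathcal C$ are fixed.

### 1.2 Statement of the main results

Set

$$
\Sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad D=\begin{pmatrix}v^{-1}&0\\0&v^{-1}\end{pmatrix},\qquad R(x)=v^{-1/2}\begin{pmatrix}e^{iKx}&e^{-iKx}\end{pmatrix}.
$$

Let $\mathfrak h$ be the space of Hermitian $2N\times2N$ matrices, restricted for $\beta=1$ to the block form $\left(\begin{smallmatrix}x&y\\\bar y&\bar x\end{smallmatrix}\right)$. Let $W$ be the Brownian motion in $\mathfrak h$ with

$$
\langle(\mathrm{tr}\,XW(t))^2\rangle=t\,\overline{\mathcal C}(X),\qquad \overline{\mathcal C}(X)=\lim_{x\to\infty}\frac1x\int_0^x\mathcal C(RXR^\dagger).\tag{2}
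$$

Define its exponential $T$ and a $2N\times N$ matrix $\chi$ by

$$
dT=-i\Sigma\,dW\,T,\quad T(0)=1,\qquad \chi=\begin{pmatrix}\chi_+\\\chi_-\end{pmatrix}=T\begin{pmatrix}-i\mathbf 1\\ i\mathbf 1\end{pmatrix}.\tag{3}
$$

The exponential functional is

$$
Q_\ell=\chi_-(\ell)^{-\dagger}\Big(\int_0^\ell\chi^\dagger D\chi\,dt\Big)\chi_-(\ell)^{-1},\qquad S_\ell=\chi_+(\ell)\chi_-(\ell)^{-1}.\tag{4}
$$

**Theorem 1 (representation).** *Let $K>0$ and $\mathcal C$ be arbitrary. As $\sigma\to0$ with $\sigma L=\ell$ fixed,*

$$
\big(e^{-iKL}\mathcal Se^{-iKL},\ \sigma e^{iKL}\mathcal Qe^{-iKL}\big)\longrightarrow(S_\ell,Q_\ell)\quad\text{in law}.
$$

*If $\mathcal C$ is isotropic and $K=k\mathbf 1$, the eigenvalues of $Q_\ell/\sigma$ have the law of those of (1), with $\xi=8k^2/\sigma$.*

The remaining theorems concern the limit model (2)–(4). Let $\gamma_1\le\dots\le\gamma_N$ be the non-negative Lyapunov exponents of $T$, so that $t^{-1}\log\|\wedge^pT(t)\|\to\gamma_N+\dots+\gamma_{N-p+1}$ almost surely and in mean. In physical units, delay times are divided by $\sigma$ and $\xi=1/(\sigma\gamma_1)$.

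**Theorem 2 (limit law and universal tail).** *Let $K>0$ be arbitrary and $\mathcal C$ non-degenerate. Then $\gamma_1>0$, and $(S_\ell,Q_\ell)$ converges in law to a pair $(S,Q)$ as $\ell\to\infty$. The largest eigenvalue $\tau_{\max}$ of $Q$ satisfies $\langle\mathrm{tr}\,Q-\tau_{\max}\rangle<\infty$ and*

$$
\boxed{\ \lim_{\tau\to\infty}\tau\,\mathbb P(\tau_{\max}>\tau)=\lim_{\tau\to\infty}\tau\,\mathbb P(\mathrm{tr}\,Q>\tau)=\frac1{\gamma_1}\sum_a\frac1{v_a}\ }\tag{5}
$$

Thus the covariance enters the tail only through the localisation length.

Let $\mathcal M$ be the manifold of unitary matrices, symmetric if $\beta=1$, with its circular-ensemble measure $dS$. Let $\mathfrak t_S$ be the Euclidean space of Hermitian matrices $X$, with $SX$ symmetric if $\beta=1$.

**Theorem 3 (Dufresne identity).** *Let $K>0$ be arbitrary and $\mathcal C$ isotropic. The joint law of $S$ and $\Gamma=Q^{-1}$ is proportional to*

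$$
\boxed{\ \exp\big[-\mathrm{tr}\,v(\Gamma+S\Gamma S^\dagger)\big]\,d\Gamma\,dS,\qquad \Gamma\in\mathfrak t_S,\ \Gamma>0\ }\tag{6}
$$

*In particular, $S$ has density proportional to $\det(v+S^\dagger vS)^{-\mu}$, and*

$$
\mathbb P(\tau_{\max}\le\tau)=\exp(-2\,\mathrm{tr}\,v/\tau).\tag{7}
$$

*If the velocities are distinct, the inverse delay times $g_1,\dots,g_N>0$ have density proportional to*

$$
\big|\det\big[e^{-2v_ag_j/\beta}\big]_{a,j=1}^N\big|^\beta.\tag{8}
$$

Coinciding velocities are obtained by continuity. When all of them coincide, (8) becomes the Laguerre law of [4].

Let $e_j$ be the elementary symmetric polynomials in $k_1,\dots,k_N$. Define the Hurwitz determinants $\Delta_n=\det[e_{2j-i}]_{i,j=1}^n$, with $\Delta_0=\Delta_{-1}=1$.

**Theorem 4 (Lyapunov spectrum).** *Let $K>0$ be arbitrary and $\mathcal C$ isotropic. Then*

$$
\gamma_n=\sum_a\frac1{8k_a}\frac{\partial}{\partial k_a}\log\frac{\Delta_n}{\Delta_{n-\beta}},\qquad\text{and in particular}\qquad \xi=\frac8\sigma\,\frac{\sum_ak_a}{\sum_ak_a^{-1}}.\tag{9}
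$$

*Relation to earlier work.* Diffusion limits of transfer matrices are standard [10, 11]. Theorem 1 combines such a limit with the Friedel–Smith relation used in [1].

The exponent of the tail is familiar from the resonance argument of [2] and from Kesten–Goldie theory [12]. Theorem 2 proves the tail, with its constant, for potentials outside the isotropic class treated in [1, 7–9].

The closest result to (6) is Fyodorov's stationary density [8], valid at any disorder strength. It is stated for a scalar energy, and that paper has an appendix on non-degenerate thresholds. Replacing the energy by $K^2$ in this density and letting $\sigma\to0$ formally gives (6). Convergence to stationarity is argued there at a physical level, and scattering applications are deferred to a sequel. Our proof is independent and includes convergence.

Formula (9) has the logarithmic-derivative structure found in [9] for identical channels and $\beta=2$. Unlike the perturbative spectrum of [13], it needs no random phase hypothesis.

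### 1.3 Outline

Section 2 removes the fast phases. Section 3 derives the stochastic equations, recovers (1) and constructs the limit law. Sections 4, 5 and 6 treat the tail, the Dufresne identity and the Lyapunov spectrum. Two computations are placed in appendices. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Averaging over the fast phases

Write the Dirichlet solution as $\Psi=R\chi^\sigma$, $\Psi'=R'\chi^\sigma$, with the initial value in (3). Since $R\Sigma R^\dagger=0$ and $R'\Sigma R^\dagger=i$, the Schrödinger equation becomes $\partial_x\chi^\sigma=-i\Sigma R^\dagger VR\chi^\sigma$. In the variable $t=\sigma x$,

$$
d\chi^\sigma=-i\Sigma\,dW^\sigma\chi^\sigma,\qquad W^\sigma(t)=\sqrt\sigma\int_0^{t/\sigma}R^\dagger\,dB\,R.
$$

The identity $R\Sigma R^\dagger=0$ gives $dW^\sigma\Sigma\,dW^\sigma=0$, and likewise $dW\Sigma\,dW=0$. The Itô and Stratonovich conventions therefore agree here and in (3).

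It follows that $T$ lies in the group $G=SU(N,N)$ if $\beta=2$. If $\beta=1$, it lies in the subgroup $G\simeq Sp(2N,\mathbb R)$ with the block form used to define $\mathfrak h$. In both cases $\chi_+^\dagger\chi_+=\chi_-^\dagger\chi_-$. Since $\chi$ has rank $N$, the block $\chi_-$ is invertible and $S_\ell\in\mathcal M$. The same holds for $\chi^\sigma$.

The continuous Gaussian martingales $W^\sigma$ have deterministic, uniformly Lipschitz brackets, which converge to those of $W$ by (2). Hence $W^\sigma\to W$ in law. By the stability theorem for stochastic equations [14, Theorem 5.4], $\chi^\sigma\to\chi$ in law, uniformly on $[0,\ell]$.

Matching at $x=L$ shows that the scattering states are $\Psi_{\rm sc}=\Psi\,\chi_-^\sigma(\ell)^{-1}e^{iKL}$ and that $\mathcal S=e^{iKL}\chi^\sigma_+(\ell)\chi^\sigma_-(\ell)^{-1}e^{iKL}$. Appendix A gives

$$
\mathcal Q=\int_0^L\Psi_{\rm sc}^\dagger\Psi_{\rm sc}\,dx+\frac i4\big(K^{-2}\mathcal S-\mathcal S^\dagger K^{-2}\big).\tag{10}
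$$

The last term is bounded, so it disappears after multiplication by $\sigma$. Moreover,

$$
\sigma\int_0^L\Psi^\dagger\Psi\,dx=\int_0^\ell\chi^{\sigma\dagger}\,(R^\dagger R)(t/\sigma)\,\chi^\sigma\,dt.
$$

The matrix $R^\dagger R-D$ contains only the frequencies $\pm2k_a$. The Riemann–Lebesgue lemma holds uniformly on compact sets of continuous paths, so tightness allows us to replace $R^\dagger R$ by $D$. The continuous mapping theorem gives the convergence in Theorem 1.

## 3. Matrix stochastic differential equations

Call a $2N\times p$ matrix $\chi$ a *frame* if it has rank $p$, satisfies $\chi^\dagger\Sigma\chi=0$, and has $\chi_-=\overline{\chi_+}$ when $\beta=1$. Given a frame $\chi_0$ and a matrix $A_0\ge0$, real if $\beta=1$, put

$$
\chi=T\chi_0,\qquad A=A_0+\int_0^t\chi^\dagger D\chi.\tag{11}
$$

For $p=N$, set $S=\chi_+\chi_-^{-1}$ and $Q=\chi_-^{-\dagger}A\chi_-^{-1}$. These are unchanged by $(\chi,A)\mapsto(\chi g,g^\dagger Ag)$. They form a Feller process on

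$$
\mathcal E=\{(S,Q):S\in\mathcal M,\ Q\in\mathfrak t_S,\ Q\ge0\}.
$$

Omitting the integral in (11) gives the *free process*. This is the action of $T(t)\in G$ on $\mathcal E$, and it commutes with dilations of $Q$.

For $\beta=1$ we can write $S=\overline OO^\dagger$ with $O$ unitary. Then $O^\dagger\mathfrak t_SO$ is the space of real symmetric matrices.

### 3.1 A matrix martingale

Write

$$
-i\Sigma W=\begin{pmatrix}\alpha&\zeta\\\zeta^\dagger&\delta\end{pmatrix},\qquad dH=d\zeta^\dagger S+S^\dagger d\zeta\in\mathfrak t_S,\qquad M=\chi_-^\dagger\chi_-.
$$

For every $\mathcal C$,

$$
d\zeta^\dagger d\zeta+d\delta^2=0,\qquad d\zeta_{ab}\,d\zeta_{cd}=0,\qquad d\zeta\,d\delta=0.
$$

The first relation is a block of $dW\Sigma\,dW=0$. Before averaging, the second product oscillates at frequency $k_a+k_b+k_c+k_d$, and the $(a,c)$ entry of the third at frequency $k_a+k_c$. Their averages vanish.

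Now $d\chi_-=dJ\,\chi_-$ with $dJ=d\zeta^\dagger S+d\delta$. We have $dJ+dJ^\dagger=dH$, and the three relations give $dJ^\dagger dJ=dH^2$. Itô's formula yields

$$
dM=\chi_-^\dagger(dH+dH^2)\chi_-,\qquad d(M^{-1})=-\chi_-^{-1}\,dH\,\chi_-^{-\dagger}.\tag{12}
$$

The matrix $AM^{-1}$ is similar to $Q$. With $D_S=v^{-1}+S^\dagger v^{-1}S$, it obeys

$$
d(AM^{-1})=\chi_-^\dagger\,(D_S\,dt-Q\,dH)\,\chi_-^{-\dagger}.\tag{13}
$$

In particular, $u=\mathrm{tr}\,Q$ satisfies

$$
du=\kappa\,dt-\mathrm{tr}(Q\,dH),\qquad \kappa=2\sum_av_a^{-1}.\tag{14}
$$

For the free process the $dt$ terms in (13) and (14) are absent. Finally, for $X\in\mathfrak t_S$,

$$
\mathrm{tr}(X\,dH)=\mathrm{tr}\left[\begin{pmatrix}0&iSX\\-iXS^\dagger&0\end{pmatrix}dW\right].\tag{15}
$$

### 3.2 Isotropic potential and identical channels

Put $\bar a=a+N$. The entry $(RXR^\dagger)_{ab}$ equals $(v_av_b)^{-1/2}$ times

$$
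X_{ab}e^{i(k_a-k_b)x}+X_{a\bar b}e^{i(k_a+k_b)x}+X_{\bar ab}e^{-i(k_a+k_b)x}+X_{\bar a\bar b}e^{-i(k_a-k_b)x}.
$$

The four frequencies are distinct, except for the first and last when $k_a=k_b$. For isotropic $\mathcal C$, the form $\overline{\mathcal C}$ and its bilinear form therefore satisfy

$$
\overline{\mathcal C}(X)\ge2\sum_{a,b}\frac{|X_{a\bar b}|^2}{v_av_b},\qquad \overline{\mathcal C}(X,X')=\mathrm{tr}(XDX'D).\tag{16}
$$

The equality holds provided $X'_{ab}=X'_{\bar a\bar b}=0$ whenever $k_a=k_b$.

Suppose also that $K=k\mathbf 1$, and let $s=t/(8k^2)$. By (15) and (16), $(\mathrm{tr}\,X\,dH)^2=4\,\mathrm{tr}X^2\,ds$. The polar decomposition of $\chi_-$ and Lévy's characterisation turn (12) into

$$
dM=M^{1/2}(2\,dB+4\mu\,ds)M^{1/2},\qquad M(0)=1,
$$

with a new isotropic $B$, for which $dB^2=\mu\,ds$.

If $d\Phi=(\mu\,ds+\circ\,dB)\Phi$ and $\Phi(0)=1$, then $\Phi^\dagger\Phi$ is a weak solution of the same equation. Hence $M$ and $\Phi^\dagger\Phi$ have the same law. Since $\chi^\dagger D\chi=M/k$, the matrix $Q_\ell$ is similar to $8k\,M(s_1)^{-1}\int_0^{s_1}M\,ds$, where $s_1=\ell/(8k^2)$. The time reversal $\Lambda(s)=\Phi(s_1-s)\Phi(s_1)^{-1}$ gives (1). This completes the proof of Theorem 1. ∎

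### 3.3 Non-degenerate potential: the limit law

From now on $\mathcal C$ is non-degenerate, so it dominates a multiple of the isotropic form. By (15) and (16),

$$
c\,\mathrm{tr}X^2\,dt\le(\mathrm{tr}\,X\,dH)^2\le C\,\mathrm{tr}X^2\,dt,\qquad X\in\mathfrak t_S.\tag{17}
$$

Thus $(du)^2=w\,u^2dt$, where $w$ is a continuous function of $\theta=(S,Q/u)$ and $c\le w\le C$.

The same domination shows that the linear support of $W$ contains all block off-diagonal elements of $\mathfrak h$. The corresponding matrices $-i\Sigma X$ generate the simple Lie algebra of $G$. A driftless invariant diffusion with this property has a smooth, strictly positive density at positive times [15]. We use the following consequence.

**(M)** *On a homogeneous space of $G$, the law of $T(1)x$ dominates a positive multiple of the volume on any given compact set, uniformly for $x$ in a compact set.*

By (14), the drift of $\sqrt{1+u}$ is at most $C-c\sqrt{1+u}$. The process is therefore tight, and the Krylov–Bogolyubov argument gives a stationary law.

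For the free process, $\log u$ has drift $-w/2\le-c$ and bounded diffusion coefficient, so $u\to0$ almost surely. Taking $A=1$ shows that $M^{-1}\to0$.

By (M), the chain $S_n$ on the compact space $\mathcal M$ satisfies Doeblin's condition. Two copies of the process can thus be coupled so that their $S$ components meet in finite time. From then on, use the same frame and the same noise for both. The difference $A-A'$ stays constant, and

$$
Q-Q'=\chi_-^{-\dagger}(A-A')\chi_-^{-1}\longrightarrow0.
$$

The stationary law is therefore unique and attracts every initial condition. This is the convergence asserted in Theorem 2.

### 3.4 Growth of volumes

A *Haar frame* consists of the first $p$ columns of $\binom{O_1}{O_2}$. Here $O_1,O_2$ are Haar unitary matrices, independent if $\beta=2$ and complex conjugate if $\beta=1$.

**Lemma 1.** *If $\chi_0$ is a Haar frame independent of $W$, then*

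$$
t^{-1}\log\det(\chi^\dagger\chi)\longrightarrow2(\gamma_N+\dots+\gamma_{N-p+1})
$$

*in mean. Convergence in probability holds for any independent random frame whose span has a law absolutely continuous with respect to the Haar case.*

*Proof.* The Cartan decomposition writes $T$ as $\left(\begin{smallmatrix}\cosh r&\sinh r\\\sinh r&\cosh r\end{smallmatrix}\right)$ between two block-diagonal unitaries, with $r\ge0$ diagonal and decreasing. Absorb the right factor into the Haar frame. Projecting on the $p$ leading singular directions gives

$$
2^{-p/2}|d_p|\le\frac{\det(\chi^\dagger\chi)^{1/2}}{\|\wedge^pT\|}\le2^{p/2},
$$

where $d_p$ is the leading $p\times p$ minor of $O_1+O_2$. This is a non-zero real-analytic function on a compact connected group, so $\log|d_p|$ is integrable. The first claim follows. Under an absolutely continuous change of the initial law, the logarithm of the ratio remains tight uniformly in $T$, which gives the second. ∎

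## 4. The universal tail

We rescale the stationary law at large $u$ and identify its limit as an invariant measure of the free process.

### 4.1 Only one delay time is large

Let $\tau_i$ be the eigenvalues of $Q$, and put

$$
f=u-\frac{\mathrm{tr}\,Q^2}{u}=\frac1u\sum_{i\ne j}\tau_i\tau_j\ \ge\ u-\tau_{\max}.
$$

The use of this function is borrowed from the purification of quantum trajectories [16].

Apply Itô's formula with (13). The $D_S$ term contributes a bounded drift to $f$. The second-order term is

$$
-u^{-1}\mathrm{tr}(Q\,d\widetilde H\,Q\,d\widetilde H),\qquad d\widetilde H=dH-u^{-1}\mathrm{tr}(Q\,dH)\,\mathbf 1.
$$

Choose an eigenbasis of $Q$, in which $\mathfrak t_S$ is real if $\beta=1$. By (17), this term is at most

$$
-u^{-1}\sum_{i\ne j}\tau_i\tau_j|dH_{ij}|^2\le-cf\,dt.
$$

Thus $\langle f\rangle$ stays bounded in time from a deterministic initial condition. By Fatou's lemma, the stationary law satisfies

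$$
\langle u-\tau_{\max}\rangle\le\langle f\rangle<\infty.\tag{18}
$$

### 4.2 The measure at infinity

Given $\phi\in C_c(\mathbb R)$, let $F$ vanish for large $u$ and satisfy $F''(u)=\phi(\log u)/u$. Stationarity of $\langle F(u)\rangle$ in (14) gives

$$
\langle w\,u\,\phi(\log u)\rangle=2\kappa\int\phi(y)\,\mathbb P(u<e^y)\,dy.\tag{19}
$$

Let $\Theta$ be the compact space of values of $\theta$. Define measures on $\Theta\times\mathbb R$ by

$$
m_z(\psi)=\langle u\,\psi(\theta,\log u-z)\rangle.
$$

By (19), their $y$-marginals have densities bounded by $2\kappa/\min w$. Let $m$ be any vague limit point as $z\to\infty$. It obeys the same bound, and

$$
\int w(\theta)\phi(y)\,dm=2\kappa\int\phi(y)\,dy.\tag{20}
$$

By (18), $\langle f\phi(\log u-z)\rangle\to0$. Hence $m$ is carried by $\Theta_1\times\mathbb R$, where $\Theta_1=\{f/u=0\}$ is the set on which $Q$ has rank one.

We claim that $e^{-y}m$ is invariant for the free process. It is a vague limit, on $\{Q\ne0\}$, of $n_z=e^z\,\mathrm{Law}(S,e^{-z}Q)$. The measure $n_z$ is invariant for the time-one kernel $\mathsf P_z$ obtained by multiplying the integral in (11) by $e^{-z}$.

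Let $\psi$ be Lipschitz with compact support in $\{Q\neq0\}$. The integral in (11) contributes a positive matrix of mean trace $\kappa e^{-z}$. Hence $\mathsf P_z\psi\to\mathsf P_\infty\psi$ uniformly, where $\mathsf P_\infty$ is the free kernel.

We must also control the two ends. At large $u$, we use $n_z(du)\le Cu^{-2}du$. At small $u$, the second moment in (14) gives $|\mathsf P_z\psi|\le C(u+e^{-z})^2$, whence

$$
\int_{u<\eta}|\mathsf P_z\psi|\,dn_z\le C(\eta+e^{-z}).
$$

We may therefore pass to the limit in $n_z(\psi)=n_z(\mathsf P_z\psi)$, which proves the claim.

For the free process, $u$ is a martingale. Weighting paths by $u_t/u_0$ defines a *tilted process*, whose time-one kernel $\widetilde{\mathsf P}$ preserves $m$ and commutes with translations of $y=\log u$. By Girsanov's theorem, $y$ has drift $+w/2$ and quadratic variation $w\,dt$ in the tilted process.

### 4.3 Translation invariance

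The set $\Theta_1\times\mathbb R$ is a single $G$-orbit. Indeed, block-diagonal elements act transitively on $\Theta_1$, while the exponential of $s\left(\begin{smallmatrix}0&S\\S^\dagger&0\end{smallmatrix}\right)$ fixes $S$ and multiplies $Q$ by $e^{-2s}$.

By (M), on this orbit

$$
\widetilde{\mathsf P}=\eta\,\Pi+(1-\eta)\mathsf P'
$$

for some $\eta\in(0,1)$ and a translation-invariant Markov kernel $\mathsf P'$. Here $\Pi$ resamples $\theta$ uniformly and adds to $y$ an independent uniform variable on $[-1,1]$. Iterating $m=m\widetilde{\mathsf P}$ gives

$$
m=\eta\sum_{j<n}(1-\eta)^j\,m\Pi\mathsf P'^j+(1-\eta)^n\,m\mathsf P'^n.
$$

We have $(1-\eta)^n\mathsf P'^n\le\widetilde{\mathsf P}^n$, and the tilted displacement in time $n$ has second moment $O(n^2)$. The mass that the last term gives to a fixed compact set is thus at most

$$
C\int\min\{(1-\eta)^n,\ n^2/y^2\}\,dy\longrightarrow0.
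$$

The measure $m\Pi$ depends only on the $y$-marginal $\overline m$ of $m$. Consequently $m=\overline m*\lambda$, with convolution in $y$, where $\lambda$ is a probability measure on $\Theta_1\times\mathbb R$ whose $y$-marginal $\overline\lambda$ is absolutely continuous. In particular, $\overline m=\overline m*\overline\lambda$.

By the Choquet–Deny theorem [17], a bounded function fixed by convolution with an absolutely continuous probability measure on $\mathbb R$ is constant. Hence

$$
m=c_*\,\rho(d\theta)\,dy
$$

for a probability measure $\rho$. Equation (20) gives $c_*\rho(w)=2\kappa$.

The measure $\rho$ is stationary for the tilted $\theta$-chain, which satisfies Doeblin's condition. For the free process started from any rank-one state with $u_0=1$, it follows that

$$
t^{-1}\langle u_t\log u_t\rangle\longrightarrow\rho(w)/2,\tag{21}
$$

uniformly in that state.

### 4.4 Identification of the constant

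Start the free process from a Haar frame with $p=N$ and $A=\mathrm{diag}(0,\dots,0,1)$. Then $u=(M^{-1})_{NN}$ is the ratio of the leading principal minors of $M=\chi^\dagger\chi/2$ of orders $N-1$ and $N$. Lemma 1 gives

$$
-t^{-1}\langle\log u_t\rangle\longrightarrow2\gamma_1.\tag{22}
$$

We show that the left sides of (21) and (22) are equal. Replace the last column $\binom{x_1}{x_2}$ of $\chi_0$ by $\binom{e^{i\varphi}x_1}{e^{-i\varphi}x_2}$. This preserves the law of the frame.

Let $\mathcal V$ be the span of the first $N-1$ columns of $\chi(t)$. Let $y_1,y_2$ be the orthogonal projections of $T\binom{x_1}0$ and $T\binom0{x_2}$ on $\mathcal V^\perp$. The ratio of Gram determinants is a squared distance, so

$$
1/u_t=\tfrac12|e^{i\varphi}y_1+e^{-i\varphi}y_2|^2.
$$

The form $\Sigma$ vanishes on $\mathcal V$, and the two vectors being projected are $\Sigma$-orthogonal to $\mathcal V$. Hence $y_1,y_2$ lie in the $\Sigma$-invariant plane $(\mathcal V+\Sigma\mathcal V)^\perp$, and $(y_i^\dagger\Sigma y_j)=\mathrm{diag}(1,-1)$.

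In an orthonormal eigenbasis of $\Sigma$ on that plane, $y_1$ and $y_2$ are therefore the columns of an element of $U(1,1)$. So $|y_1|^2=|y_2|^2=\cosh2r$ and $|y_1^\dagger y_2|=\sinh2r$ for some $r\ge0$, and

$$
u_t=\frac{1-a^2}{|1-ae^{i(2\varphi-\varphi_0)}|^2},\qquad a=\tanh r.
$$

This is a Poisson kernel. By Poisson's formula, the averages over $\varphi$ of $u_t\log u_t$ and of $-\log u_t$ both equal $-\log(1-a^2)$.

Comparing (21) and (22) gives $\rho(w)=4\gamma_1$. Thus $\gamma_1>0$, and $c_*=\kappa/(2\gamma_1)$ for every limit point $m$. The uniform bound on the marginals of $m_z$ now yields

$$
e^z\,\mathbb P(u>e^z)=\int_{y>0}e^{-y}\,dm_z\longrightarrow\frac{\kappa}{2\gamma_1}.
$$

By (18), $\mathbb P(u-\tau_{\max}>\eta\tau)=o(1/\tau)$ for every $\eta>0$. Therefore $\tau_{\max}$ has the same tail, and Theorem 2 is proved. ∎

## 5. Dufresne identity for unequal velocities

In this section and the next, $\mathcal C$ is isotropic.

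### 5.1 A reversible process

We combine $S$ and $Q$ into one matrix. For any $p\le N$ and $A_0>0$ in (11), put

$$
Y=\chi A^{-1}\chi^\dagger,\qquad h(Y)=\mathrm{tr}(D^{-1}Y).
$$

The process $Y$ stays for all times in the manifold $\mathcal O_p=\{FF^\dagger:F\text{ a frame with }p\text{ columns}\}$. On this manifold $Y\Sigma Y=0$, and $G$ acts by $Y\mapsto gYg^\dagger$.

**Lemma 2.** *If $dY$ is a $G$-invariant measure on $\mathcal O_p$ and $e^{-h}dY$ has finite mass, then $e^{-h}dY$ is stationary for $Y$.*

The mechanism is a balance between noise and double-bracket dissipation, as in [18].

*Proof.* For $E\in\mathfrak h$, let $\mathcal X_E$ be the vector field $Y\mapsto-i\Sigma EY+iYE\Sigma$. Write $W=\sum_jE_jb_j$, with independent standard Brownian motions $b_j$. The generator of $Y$ is

$$
\mathcal L=\tfrac12\sum_j\mathcal X_{E_j}^2-(YDY)\cdot\nabla.
$$

We have $\mathcal X_Eh=\mathrm{tr}(EX')$, where $X'=i[\Sigma D^{-1},Y]\in\mathfrak h$. The entries $X'_{ab}$ and $X'_{\bar a\bar b}$ carry the factor $v_a-v_b$, so the equality in (16) applies. It gives

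$$
\sum_j(\mathcal X_{E_j}h)\,E_j=DX'D=i(\Sigma YD-DY\Sigma).
$$

Since $Y\Sigma Y=0$, the vector field associated with this matrix takes the value $2YDY$ at $Y$. Consequently

$$
\mathcal L=\tfrac12\,e^{h}\sum_j\mathcal X_{E_j}\,e^{-h}\,\mathcal X_{E_j}.
$$

Each $\mathcal X_{E_j}$ preserves $dY$. Thus $\int\mathcal L\psi\,e^{-h}dY=0$ for all $\psi\in C_c^\infty(\mathcal O_p)$. For a non-explosive diffusion with smooth coefficients, this identity implies stationarity, by Echeverría's theorem [19, Theorem 4.9.17]. ∎

### 5.2 The joint law

For $p=N$,

$$
Y=\binom S1\Gamma\binom S1^\dagger,\qquad h=\mathrm{tr}\,v(\Gamma+S\Gamma S^\dagger).
$$

Identify a tangent vector $\dot S$ to $\mathcal M$ with $-iS^\dagger\dot S\in\mathfrak t_S$. The pairing

$$
\mathrm{tr}(-i\Gamma S^\dagger\dot S)=\mathrm{tr}(-iA^{-1}\chi^\dagger\Sigma\dot\chi)
$$

is invariant under $\chi\mapsto g\chi$ for $g\in G$. Thus $(S,\Gamma)$ transforms as a point of the cotangent bundle of $\mathcal M$, and the Liouville measure $d\Gamma\,dS$ is $G$-invariant. Lemma 2 and the uniqueness proved in Section 3.3 give (6).

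For positive $X\in\mathfrak t_S$, the integral of $e^{-\mathrm{tr}X\Gamma}$ over the positive cone is proportional to $(\det X)^{-\mu}$. Taking $X=v+S^\dagger vS$ gives the density of $S$.

The shift $\Gamma\mapsto\Gamma+\tau^{-1}\mathbf 1$ preserves $d\Gamma$ and increases $h$ by $2\,\mathrm{tr}\,v/\tau$. This proves (7).

### 5.3 Proper delay times

For distinct $v_a$, the Harish-Chandra–Itzykson–Zuber formula reads

$$
\int_{U(N)}e^{-\mathrm{tr}(vOgO^\dagger)}dO\ \propto\ \frac{\det[e^{-v_ag_j}]}{\prod_{i<j}(g_i-g_j)},\qquad g=\mathrm{diag}(g_j).
$$

For $\beta=2$, write $\Gamma=OgO^\dagger$. Under $d\Gamma\,dS$, the matrices $O$ and $SO$ are independent and Haar distributed, and the Jacobian is $\prod_{i<j}(g_i-g_j)^2$. Applying the formula twice gives (8).

For $\beta=1$, write $S=\overline OO^\dagger$ with $O$ Haar unitary. Diagonalise the real matrix $O^\dagger\Gamma O$ and absorb its eigenvectors into $O$. Then $\Gamma=OgO^\dagger$, the Jacobian is $\prod_{i<j}|g_i-g_j|$, and $S\Gamma S^\dagger=\overline\Gamma$. Hence $h=2\,\mathrm{tr}(vOgO^\dagger)$, and one application of the formula gives (8). Theorem 3 is proved. ∎

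For $\beta=2$, (8) is the eigenvalue density of the generalised Wishart ensemble of Borodin and Péché [20], with entry variances $1/(v_a+v_b)$.

## 6. Application: the Lyapunov spectrum

We now apply Lemma 2 in every rank. On frames with $p$ columns, the surface measure $\delta(F^\dagger\Sigma F)\,dF$ is $G$-invariant and independent of $K$. Set

$$
\mathcal Z_p=\int e^{-h(FF^\dagger)}\,\delta(F^\dagger\Sigma F)\,dF,\qquad \mathcal Z_0=1.
$$

The computation below shows that $\mathcal Z_p$ is finite for all $K>0$, so $Y=FF^\dagger$ has finite moments under this measure.

Draw $\chi_0$ from the normalised measure and take $A_0=1$. Then $Y$ is stationary, and

$$
\frac d{dt}\log\det A=\mathrm{tr}(DY).
$$

The ratio $\det(\chi^\dagger\chi)/\det A$ is the product of the non-zero eigenvalues of $Y$, so it is stationary as well.

Block-diagonal unitaries preserve the surface measure and act transitively on spans of frames. Lemma 1 therefore applies. The time averages of $\mathrm{tr}(DY)$ are uniformly integrable, so we can take expectations.

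With $\partial_\varepsilon=\sum_a(2k_a)^{-1}\partial_{k_a}$ we have $\partial_\varepsilon h=2\,\mathrm{tr}(DY)$, and we obtain

$$
\gamma_N+\dots+\gamma_{N-p+1}=\tfrac12\langle\mathrm{tr}\,DY\rangle=-\tfrac14\,\partial_\varepsilon\log\mathcal Z_p.\tag{23}
$$

To compute $\mathcal Z_p$, put $F_\pm=\frac12(K^{1/2}q\pm iK^{-1/2}r)$. The $N\times p$ matrices $q,r$ are real for $\beta=1$ and complex for $\beta=2$. The Jacobian does not depend on $K$. The constraint becomes $q^\dagger r=r^\dagger q$, and $h=\mathrm{tr}(q^\dagger K^2q+r^\dagger r)$.

For $q$ of full rank, Fourier inversion of the Gaussian integral over $r$ gives a constant times $\int e^{-\|q\Omega\|^2}d\Omega$. Here $\Omega$ runs over anti-Hermitian $p\times p$ matrices, real if $\beta=1$. Integrating the rows of $q$, we find

$$
\mathcal Z_p\propto\int\prod_a\det(k_a^2-\Omega^2)^{-\beta/2}\,d\Omega,
$$

with a constant independent of $K$.

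For $\beta=2$, the eigenvalues of $\Omega$ are $i\omega_j$, with Jacobian $\prod_{i<j}(\omega_i-\omega_j)^2$. For $\beta=1$ they come in pairs $\pm i\omega_j$, with Jacobian $\prod_{i<j}(\omega_i^2-\omega_j^2)^2$. In the latter case, odd $p$ adds a zero eigenvalue and a factor $\prod_j\omega_j^2$.

Let $\nu_j$, for $j<N$, be the squared norms of the monic orthogonal polynomials for the even weight $\prod_a(k_a^2+\omega^2)^{-1}$. Andréief's identity gives

$$
\mathcal Z_p\propto
\begin{cases}
\nu_0\nu_1\cdots\nu_{p-1},&\beta=2,\\
\nu_0\nu_2\cdots\nu_{p-2},&\beta=1,\ p\text{ even},\\
e_N^{-1}\nu_1\nu_3\cdots\nu_{p-2},&\beta=1,\ p\text{ odd}.
\end{cases}
$$

Appendix B shows that

$$
\nu_{N-n}=\pi\,\Delta_{n-2}/\Delta_n.\tag{24}
$$

Since $\Delta_N=e_N\Delta_{N-1}$, in both classes $\mathcal Z_{N-n}/\mathcal Z_{N-n+1}\propto\Delta_n/\Delta_{n-\beta}$. Equation (23) now proves Theorem 4. ∎

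There are two checks on (9). First, $\Delta_n$ is homogeneous of degree $n(n+1)/2$, so equal wave vectors give the spectrum $\gamma_n=[1+\beta(n-1)]/(8k^2)$ used in [1]. Second, comparing (5) with (7) gives $\gamma_1=\sum_av_a^{-1}/(2\sum_av_a)$ without using this section, in agreement with (9).

## 7. Conclusion

At weak disorder, the exponential functional representation holds for non-identical channels once the Brownian motion is placed on the group of transfer matrices. For every non-degenerate covariance, the tail of the limit law is fixed by the velocities and the localisation length. For an isotropic potential, the limit law and the Lyapunov spectrum are explicit for arbitrary velocities.

We have no closed form for the whole limit law when the potential is anisotropic. As in [1], the weak-disorder limit is taken before the infinite-length limit; we have not proved that they commute. Closed channels are not treated.

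## Appendix A. Derivation of Eq. (10)

We follow Appendix A of [1]. The matrix

$$
\Xi=\Psi_{\rm sc}'^\dagger\,\partial_\varepsilon\Psi_{\rm sc}-\Psi_{\rm sc}^\dagger\,\partial_\varepsilon\Psi_{\rm sc}'
$$

vanishes at $0$ and satisfies $\Xi'=\Psi_{\rm sc}^\dagger\Psi_{\rm sc}$, because the potential terms cancel.

At $x=L$ we have $\Psi_{\rm sc}=v^{-1/2}(1+\mathcal S)$ and $\Psi_{\rm sc}'=\frac i2v^{1/2}(\mathcal S-1)$. Using $\partial_\varepsilon v^{\pm1/2}=\pm\frac14K^{-2}v^{\pm1/2}$, we get

$$
\Xi(L)=\mathcal Q+\tfrac i4(\mathcal S^\dagger K^{-2}-K^{-2}\mathcal S),
$$

which is (10).

## Appendix B. Derivation of Eq. (24)

We use Routh's algorithm, a classical tool for such integrals in control theory. Split $P(s)=\prod_a(s+k_a)$ by parity into $P_0=s^N+e_2s^{N-2}+\cdots$ and $P_1=e_1s^{N-1}+e_3s^{N-3}+\cdots$. Define

$$
P_{n+1}=P_{n-1}-\frac{c_{n-1}}{c_n}\,sP_n,
$$

where $c_n$ is the leading coefficient of $P_n$. The roots of $P$ are negative, so the Routh–Hurwitz theorem [21, Chapter XV] gives $\deg P_n=N-n$ and $c_n=\Delta_n/\Delta_{n-1}>0$.

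For real polynomials put

$$
(F_1,F_2)=\int_{\mathbb R}\frac{F_1(i\omega)F_2(-i\omega)}{|P(i\omega)|^2}\,d\omega.
$$

Polynomials of opposite parity are orthogonal, and multiplication by $s$ is antisymmetric.

Closing the contour in the right half-plane gives $(P,s^j)=0$ for $j\le N-2$, and the principal value $(P,s^{N-1})=\pi$. By parity, $(P_0,s^j)=(P_1,s^j)=0$ for $j\le N-2$, and $(P_1,s^{N-1})=\pi$.

For $j\le N-n-1$, the recursion gives inductively $(P_{n+1},s^j)=(c_{n-1}/c_n)(P_n,s^{j+1})$. Hence

$$
(P_n,s^j)=0\quad(j<N-n),\qquad (P_n,s^{N-n})=\pi/c_{n-1}.
$$

Thus $P_n/c_n$ is the monic orthogonal polynomial of degree $N-n$ in $s=i\omega$. Its squared norm is $\pi/(c_nc_{n-1})=\pi\Delta_{n-2}/\Delta_n$.
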